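# Adaptive Pricing in Insurance: Ruin with Heavy-Tailed Claims under Generalized Linear and Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer with capital $u$ sets prices without knowing how demand and claims respond, and sees claims after a delay $m\le u^\gamma$, $\gamma<1$. We study its probability of ruin as $u\to\infty$. Log-claims follow a known exponential family that makes claims of Pareto or lognormal type with finite mean. Demand is light-tailed, mean demand and the canonical parameter of the claims are Hölder functions of price, and some price is profitable.

We first find the exact asymptotic form $\Psi(u)$ of the least ruin probability of a fully informed insurer. In the canonical Generalized Linear Model (GLM), we give a learning policy that opens at any chosen price $q$ and is ruined with probability at most
$$(1+\kappa)\big(\Psi(u)+m\bar F_q(u)\big)+O\big((\log u)^2\bar F_q(u)\big)$$
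for every $\kappa>0$, where $\bar F_q$ is the claims tail at $q$. Each term is necessary, the last in the worst case over two markets. For bounded delay, one policy can match the informed insurer, with ratio tending to one, in all GLM markets whose canonical parameter varies by at most $\Delta$ if and only if $\Delta<2$.

For lognormal claims, $m=u^{o(1)}$ and a Gaussian Process (GP) prior, the kernel matters. With a squared exponential kernel, only the opening price can worsen the ruin exponent. With Matérn kernels, a mountain-pass exponent is attainable, and it cannot be improved on a set of positive prior probability without being worsened on another.

## 1. Introduction

We study how much solvency an insurer gives up by having to learn its market. Zhang and Walton [1] formulate the pricing of a new insurance product as an online learning problem. Demand and claims both depend on price, claims are reported late, and large claims are described by a GLM for their logarithm. They measure performance by regret and propose bringing in the probability of ruin as future work.

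Their claims model gives the ruin question a particular character. When log-claims follow a canonical GLM, a change of price multiplies the claims tail by a power of the claim size. One experimental period costs only a bounded amount of regret, but it can carry more risk of ruin than the entire future of an informed insurer.

On the other hand, the informed insurer's own risk accumulates over roughly $u$ periods, and learning takes far less time. A learner can therefore afford to visit prices whose tails are heavier by almost one power of $u$. Its difficulty is to stay within this allowance before it knows which prices exceed it.

Under the assumptions of Section 2, our contributions are as follows.

- We determine the informed insurer's least ruin probability, including the constant, over all dynamic pricing policies (Proposition 4.1).
- In the GLM, we determine the additional risk caused by learning and delay. We obtain its worst-case order for all $m\le u^\gamma$, and its exact constant when $m/(\log u)^2\to\infty$ (Theorems 4.1 and 5.1). This gives a necessary and sufficient condition for learning to be asymptotically free (Corollary 5.1).
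- For lognormal claims and $m=u^{o(1)}$, we find the best attainable ruin exponents when the claims parameter is analytic (Theorem 4.2). We show that these cannot be attained almost surely under Matérn priors, where a mountain-pass exponent is Pareto optimal (Theorem 4.3).

### 1.1 Related Literature

**Ruin with Heavy Tails.** For a fixed price, the integrated-tail formula for ruin is due to Veraverbeke [2] and Embrechts and Veraverbeke [3]. Extensions cover modulated walks [4], small drift [5] and optimal investment [6]. Our upper estimate uses the single-big-jump argument of this literature. Asmussen et al. [7] choose a premium to minimize ruin when it affects the portfolio. In all these works the model is known.

**Ruin and Learning.** Premiums that adapt to claims experience are studied in [8, 9, 10], and Henkes et al. [11] choose capital from a historical sample. There the decision does not alter the claims distribution. Riou et al. [12] obtain Pareto-type ruin bounds for bandits with finitely many arms and bounded rewards. Extreme bandits [13] compare heavy-tailed arms, but seek the largest outcome. We know of no earlier ruin asymptotics for a learner whose actions change an unknown heavy tail.

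**Safe Exploration.** Our GP policy grows an explored region, as does the algorithm of Sui et al. [14], and it orders its moves as in invasion percolation [15]. In [14] a safety threshold and a safe starting set are given, whereas here neither is available. Our GLM policy uses finite differences in the manner of Kiefer and Wolfowitz [16].

### 1.2 Organization

Section 2 gives the models and Section 3 the policies. Section 4 proves the main bounds, and Section 5 treats the cost of delay. Section 6 gives explicit formulas and Section 7 concludes. The tail lemma and the propositions are proved in the Appendix.

## 2. Models and Assumptions

### 2.1 Overview

Prices lie in $\mathcal P=[p_l,p_h]^d$, where $0<p_l<p_h$. The case $d=1$ is that of [1]. In period $t$ the insurer charges $p_t$, meets demand $D_t\in\mathbb R^d$, earns $Y_t=p_t\cdot D_t$ and incurs total claims $C_t>0$. Given $p_t$, demand and claims are independent of each other and of the past, with laws depending only on $p_t$. The surplus and the ruin probability are
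$$U_t=u+\sum_{s\le t}(Y_s-C_s),\qquad \psi(u)=\mathbb P(U_t<0\text{ for some }t).$$

A *policy* may depend on $u$ and may randomize. It chooses $p_t$ from the demands before period $t$ and the claims before period $t-m$. The delay $m=m(u)$ is known, and $m\le u^\gamma$ for a fixed $\gamma\in[0,1)$. Policies remain defined after ruin. We write $\psi^*(u)$ for the infimum of $\psi(u)$ over policies that know all the distributions and see claims immediately.

Two moments of log-claims, as specified in [1], do not determine a tail. We therefore specify the exponential family. At price $p$, the variable $\log C$ has density
$$\exp\{\beta(p)y-B(\beta(p))\}\,h(y),$$
where $h$ is known, $B$ is the log-normalizer, and the function $\beta$ is unknown.

**Assumption 2.1.** For large $y$ we have $h(y)=e^{-H(y)}$ with $H$ continuously differentiable, and one of the following holds.

- *Pareto type:* $H'(y)\to\xi\in\mathbb R$. Put $\lambda(x)=1$.
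- *Lognormal type:* $H'(y)\sim y/\sigma^2$. Put $\xi=\infty$ and $\lambda(x)=\log x$.

In both cases $B$ is finite on $(-\infty,\xi)$.

This covers normal, gamma and inverse Gaussian log-claims. Exponential log-claims give Pareto claims with tail $x^{\beta(p)}$.

**Assumption 2.2.** The function $\beta$ and the mean demand are Hölder continuous, with unknown exponent and constant, and $\max\beta<\xi-1$. For some $a>0$, $\sup_p\mathbb E_pe^{a|D|}<\infty$. Some price is *profitable*, meaning that $r(p):=\mathbb E_p[Y-C]>0$.

A *market* is a function $\beta$ and a demand law satisfying Assumption 2.2. For each market fix $\delta\in(0,1]$ with $\max\beta+1+\delta<\xi$, taking $\delta=1$ in the lognormal type. Then $\sup_p\mathbb E_pC^{1+\delta}<\infty$. Positive constants $c,K$ and rates of convergence may depend on the market. Limits are taken as $u\to\infty$, and $L=\log u$.

Let $\bar F_\beta$ be the claims tail for parameter $\beta$, and let $I_\beta(x)=\int_x^\infty\bar F_\beta$. We abbreviate $\bar F_{\beta(p)}$ and $I_{\beta(p)}$ to $\bar F_p$ and $I_p$. An omitted argument is $u$. Put $G(x)=h(\log x)/\lambda(x)$.

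**Lemma 2.1.** Uniformly for $\beta$ in compact subsets of $(-\infty,\xi-1-\delta)$, with $y=\log x\to\infty$,
$$\bar F_\beta(x)\sim\frac{e^{-B(\beta)}x^\beta h(y)}{H'(y)-\beta},\qquad I_\beta(x)\sim\frac{x\bar F_\beta(x)}{H'(y)-\beta-1}.\tag{2.1}$$
Moreover, for large $x$:

- **(T1)** $\bar F_\beta(x)\asymp x^\beta G(x)$, $I_\beta(x)\asymp x^{\beta+1}G(x)/\lambda(x)$ and $G(x)\ge e^{-Ky^2}$.
- **(T2)** $\bar F_\beta(x)$ and $I_\beta(x)$ change by a factor $1+o(1)$ when $x$ changes by $o(x/y)$ or $\beta$ changes by $o(1/y)$. They change by a bounded factor when $x$ changes by $O(x/y)$.
- **(T3)** $x^{1+\delta}\bar F_\beta(x)$ is decreasing, $x^{1+\delta/2}\bar F_\beta(x)\le e^{-c\lambda(x)y}$, and $\bar F_\beta(x/y^5)\le e^{K\lambda(x)\log y}\bar F_\beta(x)$.

*Proof.* See Appendix A. ∎

For profitable $p$ define
$$\Psi_p=\frac{I_p(u)}{r(p)},\qquad \Psi=\inf_{r(p)>0}\Psi_p,\qquad \beta_*=\inf_{r(p)>0}\beta(p).$$
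We measure exponents relative to $G$. The *level* of $w>0$ is $\operatorname{lev}w=L^{-1}\log(w/G(u))$, so that $\operatorname{lev}\bar F_p\to\beta(p)$.

### 2.2 Generalized Linear Pricing Model

A *GLM market* has the canonical link, that is, $\beta(p)=b_0+b\cdot p$ with $b_0$ and $b$ unknown. The signs of $b$ are also unknown, since a higher price may mean fewer policies but worse risks. Demand need not be parametric.

### 2.3 Gaussian Process Pricing Model

Here claims are of lognormal type. The function $\beta$ and the $d$ mean demands are independent GPs with constant means. Demand is its mean plus Gaussian noise of fixed variance. Statements about this model refer to the event that some price is profitable.

With a squared exponential kernel, paths are almost surely real analytic. Indeed, after centring and scaling, they have the everywhere convergent expansion $e^{-|p|^2/2}\sum_\alpha Z_\alpha p^\alpha/\sqrt{\alpha!}$ with independent standard normal $Z_\alpha$.

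With a Matérn kernel of smoothness $\nu>0$, paths are Hölder and the reproducing kernel Hilbert space is the Sobolev space $H^{\nu+d/2}(\mathcal P)$ [17]. This space contains all smooth functions. Hence the prior has full support in $C(\mathcal P)$, and by the Cameron–Martin theorem its null sets are preserved by smooth shifts [18].

Let $\Lambda(q,p)$ be the infimum, over continuous paths in $\mathcal P$ from $q$ to $p$, of the maximum of $\beta$ on the path. The *mountain-pass level* from $q$ is
$$\ell_q=\inf_{r(p)>0}\max\{\Lambda(q,p),\ \beta(p)+1\}.$$
We call $q$ *well placed* if, for some $\kappa>0$, every profitable $p$ with $\beta(p)\le\beta_*+\kappa$ satisfies $\Lambda(q,p)<\beta_*+1-\kappa$.

## 3. Pricing Policy

To *test* a price $n$ times is to charge it for $n$ periods. When the claims arrive, let $\hat\beta$ solve $B'(\hat\beta)=\text{average log-claim}$. Let $\hat r$ be the average income minus $e^{B(\hat\beta+1)-B(\hat\beta)}$. If there is no solution below $\xi-1$, use arbitrary values. Log-claims and incomes are uniformly sub-exponential, so Bernstein's inequality gives
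$$\mathbb P\big(|\hat\beta-\beta(p)|+|\hat r-r(p)|>s\big)\le Ke^{-cns^2},\qquad 0<s\le c.\tag{3.1}$$

### 3.1 Adaptive GLM Pricing

A price change of $1/L$ changes the tail at $u$ by only a constant factor. The policy leaves its opening price in steps of this size, and collects more evidence before each longer move.

> **Algorithm 1: GLM Pricing Algorithm**
>
> **Input:** an opening price $q$, which may depend on $u$.
>
> Set $k_1=\lfloor L\rfloor$, $k_0=\min\{\lceil(1+m/L^2)^{1/4}\rceil,k_1\}$ and $z=q$. For $k=k_0,\dots,k_1$:
>
> 1. For each coordinate $i$ choose $z^i=z\pm e_i/L$ in $\mathcal P$. Test each of $z,z^1,\dots,z^d$ exactly $\lceil k^3L^2\rceil$ times. Then charge $z$ for $m$ periods.
> 2. Define a vertex $v_k$ of $\mathcal P$. Its $i$th coordinate is $p_l$ if the higher of $z,z^i$ had the larger average log-claim, and $p_h$ otherwise.
> 3. Set $z=q+(k/L)(v_k-q)$.
>
> Finally, run Algorithm 2 from $v_{k_1}$.

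### 3.2 Adaptive GP Pricing

The second policy always takes the action that appears least risky. Divide $\mathcal P$ into $\lceil L\rceil^d$ congruent closed boxes, called *cells*. To *probe* a cell is to test its centre $\lceil L^5\rceil$ times.

> **Algorithm 2: GP Pricing Algorithm**
>
> **Input:** a starting price $s$. Set $\varepsilon=1/\log L$.
>
> Probe a cell containing $s$. Then repeatedly take the unused action of smallest score among the following.
>
> - **Expand** a probed cell, with score $\hat\beta$. Probe every unprobed cell that touches it.
> - **Survey** a probed cell, with score $\hat\beta+\frac12$. Divide it into $\lceil u^{1/(4d)}\rceil^d$ congruent boxes and test each centre $\lceil u^{1/4}\rceil$ times.
> - **Commit** to a surveyed price with $\hat r\ge u^{-1/20}$, with score $\operatorname{lev}(I_{\hat\beta}/\hat r)-\varepsilon$ computed from its survey test. Charge this price forever.
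>
> After the first probe, and after each expansion or survey, charge $s$ for $m$ periods. If no action remains, commit to $s$.

Fix $\zeta\in(\max\{\gamma,\frac12\},1)$ and put $N=\lfloor u^\zeta\rfloor$. Algorithm 2 takes $O(L^d)$ actions, so for large $u$ both algorithms commit before period $N$.

## 4. Bounds on the Ruin Probability

Define the *exposure* of a policy by
$$\mathcal E=\mathbb E\sum_{t\le N}\bar F_{p_t}(u).$$
The first proposition reduces ruin to exposure and the quality of the final price.

**Proposition 4.1.** In every market the following hold.

1. $\psi^*\sim\Psi$ and $\operatorname{lev}\Psi\to\beta_*+1$. If $\Psi_{p_u}\sim\Psi$, then $\beta(p_u)\to\beta_*$ and $r(p_u)=u^{-o(1)}$.
2. Every policy satisfies $\psi\ge(1-o(1))(\Psi+\mathcal E)$.
3. Suppose a policy charges a constant price $\hat p$ after period $N$. Suppose $\hat p$ and an event $\Omega$ are determined by the first $N$ periods, and $r(\hat p)\ge u^{-\delta/2}$ on $\Omega$. Then
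$$\psi\le(1+o(1))\big(\mathcal E+\mathbb E[\mathbf 1_\Omega\Psi_{\hat p}]\big)+\mathbb P(\Omega^c).$$

*Proof.* See Appendix B. ∎

**Proposition 4.2.** Run Algorithm 2 from a fixed price $s$. Let $\hat p$ be its final price, and let $\mathcal E'$ be the sum of $\bar F_{p_t}$ over its test periods. Outside an event of probability at most $e^{-cL^3}$:

1. $\mathcal E'+\Psi_{\hat p}\le u^{\ell_s+o(1)}G$ and $r(\hat p)\ge u^{-1/20}/2$.
2. If $s$ is well placed, then $\mathcal E'=o(\Psi)$ and $\Psi_{\hat p}\sim\Psi$.

*Proof.* See Appendix C. ∎

When we combine these propositions, two contributions are always negligible. Events of probability $e^{-cL^3}$ contribute $o(\Psi)$, by (T1). The periods between commitment and $N$ contribute at most $N\bar F_{\hat p}=o(\Psi_{\hat p})$. The only further contribution of Algorithm 2 is its waiting periods, which add at most $KL^dm\bar F_s$.

### 4.1 Adaptive GLM Pricing

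**Theorem 4.1.**

1. For every GLM market and every $\kappa>0$ there is $K$ such that, for large $u$, Algorithm 1 satisfies
$$\psi\le(1+\kappa)\big(\Psi+m\bar F_q\big)+KL^2\bar F_q.$$
2. Fix $q\in\mathcal P$ and two GLM markets with the same demand law and $\beta_\pm(p)=a\pm b\cdot(p-q)$. For every policy and all large $u$, at least one of them satisfies
$$\psi\ge(1-o(1))\Psi+cL^2\bar F_q.$$

In particular, for fixed $q$ and bounded $m$, Algorithm 1 has $\psi\sim\psi^*$ whenever $\beta(q)<\beta_*+1$. If $\beta(q)>\beta_*+1$, its first period alone forces $\psi/\psi^*\ge u^{\beta(q)-\beta_*-1-o(1)}$, and part 1 attains this exponent.

*Proof.* (1) If $b_i\ne0$, the mean log-claims at $z$ and $z^i$ differ by at least $c/L$, because $B''$ is bounded below on the range of $\beta$. By Bernstein's inequality, conditionally on the earlier stages,
$$\mathbb P(v_k\text{ does not minimize }\beta)\le Ke^{-ck^3}.\tag{4.1}$$

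By (T1), stage $k_0$ has exposure at most $(m+Kk_0^3L^2)\bar F_q$. For every $\eta>0$,
$$k_0^3L^2\le8(1+m/L^2)^{3/4}L^2\le\eta m+K_\eta L^2.$$

A stage $k>k_0$ lasts at most $K(m+k^3L^2)$ periods. Put $g=\beta(q)-\min\beta$ and $g_0=(1-\gamma)/2$. If $v_{k-1}$ minimizes $\beta$, each period contributes at most $Ke^{-kg}\bar F_q$. Otherwise it contributes at most $Ke^{Kk}\bar F_q$.

Suppose $g\ge g_0$. By (4.1), the exposure of all stages $k>k_0$ is at most
$$K\bar F_q\sum_{k>k_0}(m+k^3L^2)e^{-kg_0}\le K\big(L^2+me^{-k_0g_0}\big)\bar F_q\le\big(KL^2+o(m)\big)\bar F_q,$$
where the last step uses the definition of $k_0$.

Suppose instead $g<g_0$. The stages that follow a wrong vertex obey the same bound. The others contribute at most $u^{\gamma+g_0+\min\beta+o(1)}G$. This is $o(\Psi)$, because $\gamma+g_0<1$.

Outside an event of probability $e^{-cL^3}$, the vertex $s=v_{k_1}$ minimizes $\beta$. Since $\beta$ is affine, $\Lambda(s,p)=\beta(p)$ for all $p$, so $s$ is well placed. Waiting at $s$ contributes at most $u^{\gamma+\min\beta+o(1)}G=o(\Psi)$. Proposition 4.2(2) gives $\mathcal E'=o(\Psi)$ and $\Psi_{\hat p}\sim\Psi$. Hence $r(\hat p)=u^{-o(1)}$, and Proposition 4.1(3) proves the claim.

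(2) Put $x_t=L\,b\cdot(p_t-q)$. In the two markets, $\bar F_{p_t}\asymp e^{\pm x_t}\bar F_q$. The Kullback–Leibler divergence between their period-$t$ observations is at most
$$Kx_t^2/L^2\le2K\cosh(x_t)/L^2.$$

Let $\rho$ be the first $t$ with $\sum_{s\le t}\cosh x_s\ge\eta L^2$. Then $\rho\le\lceil\eta L^2\rceil\le N$. The prices $p_1,\dots,p_\rho$ are determined by the history through the stopping time $\rho-1$. By the chain rule, the two laws of that history have divergence at most $2K\eta$. For small $\eta$, Pinsker's inequality makes their total variation distance at most $\frac12$.

Let $A$ be the event $\sum_{t\le\rho}e^{x_t}\ge\eta L^2$. On its complement, $\sum_{t\le\rho}e^{-x_t}\ge\eta L^2$. Since $\mathbb P_+(A)+\mathbb P_-(A^c)\ge\frac12$, one market has $\mathcal E\ge cL^2\bar F_q$. Now apply Proposition 4.1(2). ∎

### 4.2 Adaptive GP Pricing

**Theorem 4.2.** Suppose claims are of lognormal type and $m=u^{o(1)}$.

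1. For every policy there is $q\in\mathcal P$ such that, in every market,
$$\limsup\operatorname{lev}\psi\ge\max\{\beta(q),\beta_*+1\}.$$
2. For every $q$ there is a policy such that, in every market with $\beta$ real analytic near $\mathcal P$,
$$\limsup\operatorname{lev}\psi\le\max\{\beta(q),\beta_*+1\},$$
and $\psi\sim\psi^*$ if $\beta(q)<\beta_*+1$. This applies almost surely when $\beta$ has a squared exponential prior.

*Proof.* (1) The law of $p_1$ does not depend on the market. Take a weak limit of these laws along a sequence $u\to\infty$, and let $q$ lie in its support. Along this sequence, each neighbourhood of $q$ eventually has probability bounded away from zero. The claim follows from Proposition 4.1(2) and the continuity of $\beta$.

(2) Let $\mathcal A_j$ consist of the real functions on $\mathcal P$ that extend holomorphically to its complex $1/j$-neighbourhood with modulus at most $j$. Every real analytic $\beta$ lies in $\mathcal A_j$ for all large $j$. Members of $\mathcal A_j$ are $Kj^2$-Lipschitz on $\mathcal P$.

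Let $O_j$ be the set of prices within $1/j$ of $q$. By Montel's theorem and the identity theorem, there is $\eta_j>0$ such that members of $\mathcal A_j$ that differ by at most $\eta_j$ on $O_j$ differ by at most $1/j$ on $\mathcal P$. Choose $j=j(u)\to\infty$ so slowly that $j^2\le\eta_j\sqrt L$.

Probe the cells meeting $O_j$ and wait at $q$. Let $\tilde\beta\in\mathcal A_j$ minimize the largest deviation from the estimates. By (3.1), outside an event of probability $e^{-cL^3}$, we have $|\tilde\beta-\beta|\le Kj^2/L\le\eta_j$ on $O_j$. Hence $|\tilde\beta-\beta|\le1/j$ on $\mathcal P$.

Now run Algorithm 2 with $s=q$, treating every cell as already probed and expanded, with its estimate given by $\tilde\beta$. Use $\varepsilon=j^{-1/2}+1/\log L$. The errors in the cell estimates are $o(\varepsilon)$ and every survey is available from the start. Appendix C therefore applies with the term $\Lambda$ deleted, and gives $\mathcal E'=o(\Psi)$ and $\Psi_{\hat p}\sim\Psi$. The initial probes and all waiting contribute at most $u^{\beta(q)+o(1)}G$. Proposition 4.1(3) yields
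$$\psi\le(1+o(1))\Psi+u^{\beta(q)+o(1)}G,$$
which proves both statements. ∎

An analytic model lets the insurer see past a region of dangerous prices. A Matérn model does not.

**Theorem 4.3.** Suppose claims are of lognormal type and $m=u^{o(1)}$, and fix $q\in\mathcal P$.

1. In every market, Algorithm 2 started at $q$ satisfies $\limsup\operatorname{lev}\psi\le\ell_q$. If $q$ is well placed, then $\psi\sim\psi^*$.
2. Suppose all the priors are Matérn. If a policy satisfies $\limsup\operatorname{lev}\psi\le\ell_q$ for almost every market, then $\operatorname{lev}\psi\to\ell_q$ for almost every market.
3. Under these priors, no policy satisfies $\limsup\operatorname{lev}\psi\le\max\{\beta(q),\beta_*+1\}$ for almost every market.

*Proof.* (1) Combine Propositions 4.1(3) and 4.2, with $\delta=1$. Waiting contributes at most $u^{\beta(q)+o(1)}G$. Here $\beta(q)\le\ell_q$, and $\beta(q)<\beta_*+1$ if $q$ is well placed.

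(2) Let $\mathcal D$ be the countable set of finite sums of standard nonnegative smooth bumps with rational centres and radii, repetitions allowed. For $\varphi,\chi\in\mathcal D$, perturb a market by adding $\varphi$ to $\beta$ and $\chi$ to each mean demand. By Section 2.3, for almost every market the assumed bound holds in all these perturbations. Fix such a market.

Suppose that $\operatorname{lev}\psi\le v_1<\ell_q$ along a sequence of $u$, and work along that sequence. Choose $v_1<v_2<v_3<\ell_q$. Let $A$ be the component of $\{\beta<v_3\}$ containing $q$, with $A=\emptyset$ if $\beta(q)\ge v_3$. It is relatively open and path connected. Every profitable $p\in A$ has $\Lambda(q,p)<\ell_q$, and hence $\beta(p)\ge\ell_q-1$.

*The policy must leave $A$.* Put $u'=u+u/L$. Let $\rho$ be the first $t\ge0$ at which $U_t\notin[0,u']$ or $p_{t+1}\notin A$. By (T1) and (T2), Lemma B.1 applies with the constant $w=cu^{\ell_q-1}G$. It gives
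$$\mathbb EU_\rho-u\le Ku^{1+v_1-\ell_q}=o(u/L),\qquad \mathbb EU_\rho^-\le Ku\psi=o(u/L).$$
Thus $u'\,\mathbb P(U_\rho>u')\le u+o(u/L)$. Also $\mathbb P(U_\rho<0)\le\psi=o(1/L)$. So, with probability at least $1/(2L)$, we have $U_\rho\in[0,u']$ and $p_{\rho+1}\notin A$.

*It must do so by a jump.* On this event, if $\beta(p_{\rho+1})>v_2$, then (B.1) shows that ruin follows at once with conditional probability at least $cu^{v_2}G$. This case therefore has probability at most $Ku^{v_1-v_2}$. With $Z=\{\beta\le v_2\}\setminus A$, we obtain
$$\mathbb P\big(U_\rho\in[0,u'],\ p_{\rho+1}\in Z\big)\ge\frac1{3L}.\tag{4.2}$$

*The jump is unsafe in another market.* The set $Z$ is nonempty, compact and disjoint from $\bar A\cup\{q\}$. Choose $\varphi\in\mathcal D$ that vanishes within some distance $\eta>0$ of $A\cup\{q\}$ and satisfies $\beta+\varphi\ge\max\beta+2$ on $Z$. Choose a price $p^\circ\notin\bar A$ at distance less than $\eta$ from $A$, or $p^\circ=q$ if $A$ is empty. Choose $\chi\in\mathcal D$ that vanishes on $A$ and makes $p^\circ$ profitable.

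In the perturbed market, a path on which $\varphi=0$ joins $q$ to $p^\circ$. Its mountain-pass level is therefore at most $\max\beta+1$. The two markets agree on $A$, so (4.2) holds in both. By (B.1), the perturbed ruin probability is at least $cL^{-1}u^{\max\beta+2}G$. This contradicts the assumed bound.

(3) Consider markets with three properties:

- $r<0$ on a small closed ball about $q$, and $\beta>3$ on its relative boundary;
- $\beta(q)<1$;
- some profitable price has $\beta<1$.

They form a nonempty open set, which has positive prior probability. On this set $\ell_q\ge3>\max\{\beta(q),\beta_*+1\}$. Since $\max\{\beta(q),\beta_*+1\}\le\ell_q$ in every market, the claim follows from (2). ∎

Theorem 4.3 is a Pareto statement. A policy may gamble on a jump and do better in some markets, but it must then do worse in others.

Finally, these ruin guarantees are compatible with long-run profit maximization. Let $\operatorname{Regret}(T)=\mathbb E\sum_{t\le T}(\max r-r(p_t))$.

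**Proposition 4.3.** Suppose that in a given market a policy $\pi$ has $\operatorname{Regret}_\pi(T)\le K(1+m)T^a$ for all $T$, with $K$ and $a<1$ independent of $u$. Take any policy above, in the setting of its theorem, and switch to $\pi$ after $T_0=\lceil e^{L^3}\rceil$ periods. The ruin probability increases by at most $o(\Psi)$, and the regret is at most $KT_0+\operatorname{Regret}_\pi(T)$.

*Proof.* See Appendix D. ∎

## 5. Delayed Case

We now show that the delay term of Theorem 4.1 has the right constant.

**Theorem 5.1.** For every policy and every demand law there is $q=q(u)\in\mathcal P$ such that every GLM market with that demand law satisfies
$$\psi\ge(1-o(1))\big(\Psi+(m+1)\bar F_q\big).$$
If $m/L^2\to\infty$, then Algorithm 1 with any opening price $q(u)$ satisfies $\psi\sim\Psi+m\bar F_q$ in every GLM market.

*Proof.* No claim is seen before the first $m+1$ prices are chosen. Hence $q=(m+1)^{-1}\sum_{t\le m+1}\mathbb Ep_t$ does not depend on $(b_0,b)$. For large $u$,
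$$\partial_\beta^2\bar F_\beta(u)=\int_L^\infty\big((y-B'(\beta))^2-B''(\beta)\big)e^{\beta y-B(\beta)}h(y)\,dy>0$$
on the range of $\beta$. So $p\mapsto\bar F_p$ is convex, and Jensen's inequality gives $\mathcal E\ge(m+1)\bar F_q$. Proposition 4.1(2) gives the first claim.

Algorithm 1 waits $m$ periods at its opening price, so its exposure is at least $m\bar F_q$. Proposition 4.1(2) and Theorem 4.1(1) give the second claim. ∎

**Corollary 5.1.** Let $\mathcal G_\Delta$ be the set of GLM markets with $\max\beta-\min\beta\le\Delta$. Some policy has $\psi\sim\psi^*$ in every market of $\mathcal G_\Delta$ if and only if
$$\lambda(u)\,(m+L^2)\,u^{\Delta/2-1}\to0.\tag{5.1}$$
For bounded $m$ this means $\Delta<2$. For $m=\lfloor u^\gamma\rfloor$ it means $\Delta<2(1-\gamma)$.

*Proof.* Let $q$ be the centre of $\mathcal P$. Then $\beta(q)\le\beta_*+\Delta/2$, while $\Psi\ge cu^{\beta_*+1}G/\lambda(u)$. So (5.1) is sufficient, by Theorem 4.1(1).

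Conversely, take $\beta_\pm(p)=a\pm b\cdot(p-q)$ with oscillation exactly $\Delta$ and $a+\Delta/2<\xi-1$. Take a constant demand large enough that every price is profitable in both markets. In both, $\Psi\le Ku^{1-\Delta/2}\bar F_q/\lambda(u)$. At any price, one of $\beta_\pm$ is at least $a$. If $\psi\sim\Psi$ in both markets, Theorem 5.1 therefore forces $\lambda(u)mu^{\Delta/2-1}\to0$. Theorem 4.1(2) forces the same with $L^2$ in place of $m$. ∎

## 6. Explicit Formulas and Examples

Take $d=1$ and a GLM market with $b>0$. Let $p_0=\inf\{p:r(p)>0\}$, and suppose that $r(p_0)=0$ and $r'(p_0)>0$. Near-optimal prices tend to $p_0$, by Proposition 4.1(1). By (2.1), as $x\downarrow0$ and $u\to\infty$,
$$\Psi_{p_0+x}\sim\frac{e^{bLx}}{r'(p_0)\,x}\,I_{p_0}(u).$$
Minimizing over $x$ shows that the price $p_0+1/(b\log u)$, just above break-even, is asymptotically optimal.

**Lognormal claims.** If $\log C\sim\mathcal N(\mu_0+\mu_1p,\sigma^2)$, then $b=\mu_1/\sigma^2$ and
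$$\psi^*(u)\sim\frac{e\,\mu_1}{r'(p_0)}\,u\,\bar F_{p_0}(u).$$
With bounded delay, Algorithm 1 attains this, constant included, whenever $\mu_1(q-p_0)<\sigma^2$.

**Pareto claims.** If $\bar F_p(x)=x^{-\alpha(p)}$ for $x\ge1$, with $\alpha(p)=\alpha_0-bp>1$, then
$$\psi^*(u)\sim\frac{e\,b}{(\alpha(p_0)-1)\,r'(p_0)}\,u^{1-\alpha(p_0)}\log u.$$
With bounded delay, Algorithm 1 attains this whenever $\alpha(q)>\alpha(p_0)-1$. Claims may have infinite variance.

## 7. Conclusion and Discussion

With heavy-tailed claims, a learning insurer can be asymptotically as safe as an informed one. In the canonical GLM, the obstacle is the risk carried at the opening price while the first evidence is collected and reported. Under a Matérn prior, the prices lying between the opening price and the best one also matter. The choice between the two models of [1] can thus change the ruin probability by a power of the capital.

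Our results are asymptotic in $u$, hold market by market, and assume that the exponential family is known. We have not found the best constant in the $(\log u)^2$ term. The switching time in Proposition 4.3 is very large, and the least regret compatible with optimal ruin remains open.

## Appendix

Conditional expectations below are taken given all past outcomes and the policy's randomization.

### A. Proof of Lemma 2.1

We have
$$\bar F_\beta(x)=e^{\beta y-B(\beta)}h(y)\int_0^\infty\exp\Big(-\int_y^{y+s}(H'(z)-\beta)\,dz\Big)ds.$$
Uniformly for $z\ge y$, the quantity $H'(z)-\beta$ equals $(1+o(1))(\xi-\beta)$ in the Pareto type and $(1+o(1))z/\sigma^2$ in the lognormal type. In both cases the outer integral is asymptotic to $1/(H'(y)-\beta)$. This proves the first formula in (2.1). It also gives
$$-\frac{d\log\bar F_\beta(x)}{d\log x}\sim H'(y)-\beta.$$
The same argument applied to $I_\beta(x)=\int_y^\infty e^z\bar F_\beta(e^z)\,dz$ gives the second formula.

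For large $x$, the displayed derivative lies between $\max\{1+\delta,c\lambda(x)\}$ and $K\lambda(x)$. The corresponding derivative for $I_\beta$ is at most $K\lambda(x)$. Integrating these bounds and using (2.1) gives (T1)–(T3). ∎

### B. Proof of Proposition 4.1

**Near-optimal prices.** By (T1), $\Psi_p\asymp u^{\beta(p)+1}G/(\lambda(u)r(p))$, and $r$ is bounded. Comparison with fixed profitable prices whose parameter is close to $\beta_*$ proves all of part 1 except $\psi^*\sim\Psi$.

**Part 3.** Write $S=\mathcal E+\mathbb E[\mathbf 1_\Omega\Psi_{\hat p}]$. Call period $t$ *active* if $t\le N$ or $\Omega$ holds. For active $t$ put
$$z_t=z_0+r(\hat p)(t-N)^+,\qquad z_0=u-N\max|r|.$$
This sequence is predictable and nondecreasing. Ruin at an active time $t$ implies $M_t>z_t$, where
$$M_t=\sum_{s\le t}\big(C_s-Y_s+r(p_s)\big).$$

For $x=2^jz_0$, $j\ge0$, let $\mathcal T_x$ be the set of active periods with $z_t<2x$. It is an initial segment of length at most $Kx^{1+\delta/2}$. Put $a_x=x/(\log x)^5$. We consider three kinds of event.

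*One large claim.* Suppose $C_t>(1-L^{-2})z_t$ for some active $t$. Use a union bound, compare the sum over $t>N$ with an integral, and apply (T2). The probability is at most $(1+o(1))S$.

*Two moderate claims.* Suppose two claims in $\mathcal T_x$ exceed $a_x$. Put $\omega=e^{K\lambda(x)\log\log x}$. By (T1)–(T3), the expected number of such claims is at most
$$\omega\,\mathbb E\Big[\sum_{t\le N}\bar F_{p_t}(x)+\mathbf 1_\Omega\frac{2x\bar F_{\hat p}(x)}{r(\hat p)}\Big]\le K\omega LS.$$
After the first such claim, the conditional probability of a second is at most
$$Kx^{1+\delta/2}\sup_p\bar F_p(a_x)\le K\omega e^{-c\lambda(x)\log x}.$$
The product of these two bounds, summed over $j$, is $o(S)$.

*Many small claims.* Let $M^x$ be the martingale obtained by centring the increments $C_t\mathbf 1\{C_t\le a_x\}-Y_t$. Suppose it exceeds $x/L^2$ during $\mathcal T_x$.

Freedman's inequality [19] says that a martingale with increments at most $a$ and total conditional variance at most $V$ reaches $z$ with probability at most $\exp(-z^2/(2V+2az))$. For the claims part, $V\le Kx^{1+\delta/2}a_x^{1-\delta}=o(a_xx/L^2)$. It therefore reaches $x/(2L^2)$ with probability at most $e^{-c(\log x)^3}$. The maximal Bernstein inequality gives a smaller bound for the sub-exponential income part. The sum over $j$ is at most $e^{-cL^3}=o(S)$.

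Now suppose ruin occurs at an active $t$ with $x\le z_t<2x$, and that no event of the first two kinds occurs. Then $M_t\le M_t^x+(1-L^{-2})z_t$. Hence $M^x_t>x/L^2$, an event of the third kind. This proves part 3.

Applying part 3 to a constant near-optimal price gives $\psi^*\le(1+o(1))\Psi$. For the converse we need the following lemma.

**Lemma B.1.** Fix $k>1$ and any policy, informed or not. Let $\rho$ be a stopping time no later than the first exit of $U$ from $[0,ku]$. Let $w:\mathbb R\to[0,\infty)$ be bounded and nonincreasing, and suppose that
$$w(U_{t-1})\,r(p_t)\le\bar F_{p_t}(U_{t-1}\vee u)\qquad\text{for all }t\le\rho.$$
Then, uniformly over policies,
$$\mathbb E\int_u^{U_\rho}w(x)\,dx\le(1+o(1))\psi,\qquad \mathbb EU_\rho^-\le K_ku\psi.$$

*Proof.* Let $R_p(x)=\mathbb P_p(C-Y>x)$. By independence and (T2), uniformly in $p$ and $x\ge0$,
$$R_p(x)\ge\mathbb P_p(|Y|\le\sqrt u)\,\bar F_p(x+\sqrt u)\ge(1-o(1))\bar F_p(x\vee u).\tag{B.1}$$
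Moreover,
$$\mathbb E\sum_{t\le\rho}R_{p_t}(U_{t-1})\le\psi.\tag{B.2}$$
In particular, $\mathbb E\rho<\infty$.

The function $W(x)=\int_u^xw$ is concave, so $W(U_t)-W(U_{t-1})\le w(U_{t-1})(Y_t-C_t)$. Sum up to $\rho$ and take expectations. Then (B.1) and (B.2) give the first bound.

By (T1), $\mathbb E_p(C-z)^+\le K(1+|z|)\mathbb P_p(C>z)$ for all real $z$. Conditioning on $Y$ gives, for $0\le x\le ku$,
$$\mathbb E_p(C-Y-x)^+\le K_kuR_p(x)+K_ke^{-cu}\le K_k'uR_p(x).$$
Together with (B.2), this gives the second bound. ∎

**The lower bound on $\psi^*$.** Put $g(x)=\inf_{r(p)>0}\bar F_p(x)/r(p)$. Apply Lemma B.1 with $w(x)=g(x\vee u)$ and with $\rho$ the exit time from $[0,ku]$. This gives
$$(1-\psi)\int_u^{ku}g-g(u)(1+K_k)u\psi\le(1+o(1))\psi.$$
Since $ug(u)\to0$, it follows that $\psi\ge(1-o(1))\int_u^{ku}g$.

For $\beta\ge\beta_*$, the ratio $\bar F_\beta/\bar F_{\beta_*}$ is nondecreasing, because the likelihood ratio is. Hence $g(x)\ge g(u)\bar F_{\beta_*}(x)/\bar F_{\beta_*}(u)$ for $x\ge u$. By (T3), $I_{\beta_*}(ku)\le k^{-\delta}I_{\beta_*}(u)$, so
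$$\int_u^{ku}g\ge(1-k^{-\delta})\,g(u)\,\frac{I_{\beta_*}(u)}{\bar F_{\beta_*}(u)}.$$

Prices that asymptotically attain $g(u)$ have parameters tending to $\beta_*$. By (2.1), their ratios $I_p/\bar F_p$ are asymptotic to $I_{\beta_*}/\bar F_{\beta_*}$. Thus $\Psi\le(1+o(1))g(u)I_{\beta_*}/\bar F_{\beta_*}$. Letting $u\to\infty$ and then $k\to\infty$ completes part 1.

**Part 2.** Fix $\zeta'\in(\zeta,1)$ and put $u''=u+u^{\zeta'}$. Outside an event of probability $\exp(-u^c)$, we have $\sum_{t\le N}|Y_t|\le u^{\zeta'}$. A claim above $u''$ by time $N$ then causes ruin.

Let $n$ count these claims. By (T2), $\mathbb En\sim\mathcal E$. Conditioning on the first of them gives
$$\mathbb En\le\mathbb P(n\ge1)\big(1+N\sup_p\bar F_p\big)=(1+o(1))\,\mathbb P(n\ge1).$$
So ruin by time $N$ has probability at least $(1-o(1))\mathcal E$.

With probability at least $1-\psi-o(1)$, the insurer survives to time $N$ with $U_N\le u''$. Its conditional ruin probability is then at least $\psi^*(u'')$, which is asymptotic to $\Psi(u)$ by part 1 and (T2). Adding the two contributions and using $\Psi\to0$ proves part 2. ∎

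### C. Proof of Proposition 4.2

By (3.1) and a union bound, outside an event of probability $e^{-cL^3}$, every probe has error at most $1/L$ and every survey test has error at most $u^{-1/10}$. Assume these bounds hold. They have three consequences.

(a) At any price $p$ available for commitment, (T2) gives $I_{\hat\beta}/\hat r\sim\Psi_p$, uniformly. Also $r(p)\ge u^{-1/20}/2$. Every commitment score is therefore at least $\beta_*+1-o(1)$.

(b) By Hölder continuity, $\beta$ varies by $o(\varepsilon)$ over a cell and its neighbours. An expansion or survey with score at most $v$ thus contributes at most $u^{v+o(\varepsilon)}G$ to $\mathcal E'$. There are $u^{o(\varepsilon)}$ such actions, so the same bound holds for their sum. The first probe contributes $u^{\beta(s)+o(1)}G$.

(c) Fix a price $p$ and a cell containing it. Until that cell is surveyed, some available action has score at most
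$$\max\{\Lambda(s,p),\ \beta(p)+\tfrac12\}+o(1),$$
uniformly in $p$. If the cell has been probed, its survey is such an action. Otherwise, take a path from $s$ to $p$ that nearly attains $\Lambda(s,p)$. The cells meeting the path contain a chain of touching cells from the first probed cell to the given one. Some probed cell in the chain touches an unprobed one, so its expansion is available and has the required score.

For part 1, fix a profitable $p$ and let $v=\max\{\Lambda(s,p),\beta(p)+1\}$. Before its cell is surveyed, (c) provides an action of score at most $v+o(1)$. Afterwards, commitment to a surveyed price near $p$ provides one. Every action taken, including the final commitment, therefore has score at most $v+o(1)$. Since $\beta(s)\le v$, (a) and (b) give $\mathcal E'+\Psi_{\hat p}\le u^{v+o(1)}G$. Now take the infimum over $p$.

For part 2, choose $p_u$ with $\Psi_{p_u}\sim\Psi$, so that $\beta(p_u)\to\beta_*$. Since $s$ is well placed, there is $\kappa>0$ such that, for large $u$, both $\beta(s)$ and the bound in (c) for $p_u$ are at most $\beta_*+1-\kappa$. By (a), no commitment occurs before the cell of $p_u$ is surveyed. By (b), the contribution to $\mathcal E'$ up to and including that survey is $o(\Psi)$.

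That survey includes a price $p'$ within $Ku^{-1/(4d)}$ of $p_u$. Hölder continuity, (T2) and $r(p_u)=u^{-o(1)}$ show that $p'$ is available for commitment and that $\Psi_{p'}\sim\Psi$. Every later action therefore has score at most $\operatorname{lev}\Psi-\varepsilon+o(\varepsilon)$. By (b), these actions contribute at most $u^{-\varepsilon+o(\varepsilon)}\Psi=o(\Psi)$. The final commitment has score no larger than that of $p'$, so (a) gives $\Psi_{\hat p}\sim\Psi$. ∎

### D. Proof of Proposition 4.3

Under any policy, Burkholder's inequality gives $\mathbb E\max_{t\le n}|M_t|\le Kn^{1/(1+\delta)}$ for the martingale $M$ of Appendix B. Except with probability $e^{-cL^3}$, we have $r(\hat p)\ge u^{-1/2}$. Markov's inequality then gives $U_{T_0}\ge x:=T_0/u$, except with probability $e^{-cL^3}$.

Restart time at $T_0$, and put
$$Q_n=\sum_{t\le n}(\max r-r(p_t))+\max_{t\le n}|M_t|.$$
Then $\mathbb EQ_n\le Kun^{a'}$ for some $a'\in(0,1)$. A loss of $x$ at a time in $(n/2,n]$ requires $Q_n\ge x+\frac n2\max r$. Summing Markov's inequality over dyadic $n$ bounds the probability of such a loss by $Kux^{a'-1}\le e^{-cL^3}=o(\Psi)$. The regret bound holds because $r$ is bounded. ∎
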